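# A LOWER BOUND FOR SMOOTH QUANTILE ESTIMATION FROM RIGHT-CENSORED DATA WITH A BOOTSTRAP-SELECTED BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Padgett and Thombs (1988) estimate a lifetime quantile by inverting a kernel-smoothed product-limit estimator, with the bandwidth chosen by the bootstrap. Suppose that the lifetime density is smooth, positive and not flat at the quantile. Then the best nonrandom bandwidth lowers $n$ times the mean squared error by an amount of order $n^{-1/3}$. It is shown that this order cannot be reached by minimizing, over a small interval $[0,H]$, Efron's bootstrap variance plus any estimate of squared bias whose order is not too large. Averaged over a shrinking family of lifetime distributions, the gain is at most $n^{-1/3-\min(\theta,1/2)/6+o(1)}$, where $\theta>0$ is a persistence exponent determined by the kernel. For the triangular kernel, $\theta$ is the exponent $1/4$ of integrated Brownian motion. The bound is then $n^{-3/8+o(1)}$, and the exponent $3/8$ is sharp.

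*Key words:* Right-censoring; Bandwidth selection; Deficiency; Persistence probability.

## 1. INTRODUCTION

Smoothing improves a quantile estimate only in the second-order term of its mean squared error (MSE). The bandwidth must in practice be chosen from the life test data, so it is important to know how much of the improvement survives that choice.

For uncensored samples, Nadaraya (1964) proposed inverting a kernel estimator of the distribution function. Reiss (1980), Azzalini (1981) and Falk (1984) showed that smoothed estimators can outperform the sample quantile. With a nonnegative kernel the best bandwidth has order $n^{-1/3}$, and the number of observations saved has order $n^{2/3}$. Xiang (1995) obtained deficiency results under censoring.

For right-censored data, Padgett and Thombs (1988) proved that the inverse of the smoothed product-limit (PL) estimator is consistent and asymptotically normal for suitable nonrandom bandwidths. Their simulations showed gains over the PL quantile. To realize those gains, they selected the bandwidth by minimizing an MSE estimate based on Efron's (1981) resampling plan. Related rules appear in Padgett and Thombs (1986) and Wang, Hutson and Gaile (2010).

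Two weaknesses of such estimates are known. The ordinary bootstrap fails to detect smoothing bias (Hall, 1990). Also, the bootstrap variance of a sample quantile has relative error of order $n^{-1/4}$ (Hall and Martin, 1988). Cheung and Lee (2010) studied the corresponding error for Nadaraya's estimator. These results describe the criterion at a given bandwidth. I know of no earlier result on the second-order risk of the quantile estimator at the bandwidth which the criterion selects.

In this paper that risk is bounded from below, and the bound is shown to be sharp for the triangular kernel used by Padgett and Thombs. The bound applies even if the leading bias term is known exactly. The reason is that a bandwidth of the right order is selected only if the error in the bootstrap variance keeps essentially one sign at all scales between $n^{-1/2}$ and $n^{-1/3}$. For the triangular kernel this requires an integrated Brownian motion to stay negative up to time $n^{1/6}$, which has probability about $n^{-1/24}$. The saving therefore falls from order $n^{2/3}$ to at most $n^{5/8+o(1)}$ observations.

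The selectors and the locally averaged risk are defined in Section 2. The results are stated in Section 3 and illustrated in Section 4. Proofs are in the Appendix.

## 2. NOTATION AND PRELIMINARIES

Let $(X_i,\Delta_i)$, $i=1,\dots,n$, be a randomly right-censored sample. The lifetime distribution $F_0$ has density $f_0$, hazard rate $\lambda_0$ and $p$th quantile $q_0$, with $0<p<1$ fixed. The censoring distribution $G$ is continuous, and $y_0=(1-F_0)(1-G)$. The following conditions are assumed throughout.

(C1) $f_0$ and $G$ are continuously differentiable near $q_0$, with $f_0(q_0)>0$, $f_0'(q_0)\ne0$ and $G(q_0)<1$. All moments of $X_i$ are finite.

(C2) The kernel $K$ is a symmetric Lipschitz density which vanishes outside $[-1,1]$, and $K'$ has bounded variation.

Let $\hat F$ be the PL estimator, with any remaining mass placed at the largest observation. Write $K_h(x)=K(x/h)/h$, and let $K_0$ be the unit mass at zero. The estimator of Padgett and Thombs is
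$$x_n(h)=\inf\{x:(K_h*\hat F)(x)\ge p\}.$$
Thus $x_n(0)$ is the PL quantile, and $|x_n(h)-x_n(0)|\le h$. Let $\sigma^2/n$ be the asymptotic variance of $x_n(0)$, and put
$$a=\frac{\iint|u-v|K(u)K(v)\,du\,dv}{2f_0(q_0)(1-G(q_0))},\qquad b=-\frac{f_0'(q_0)}{2f_0(q_0)}\int u^2K(u)\,du .$$
For nonrandom $h\to0$ and every $\epsilon>0$,
$$nE(x_n(h)-q_0)^2=\sigma^2-(a+o(1))h+(b^2+o(1))nh^4+O(n^{-1/2+\epsilon}).\tag{2.1}$$
This expansion is of a familiar type and is verified in the Appendix. It gives the optimal bandwidth $h_{\rm opt}=(a/4b^2n)^{1/3}$.

**The risk.** An arbitrary data-based rule might be tailored to one value of $q_0$, so the risk will be averaged over a shrinking family. Put $w=n^{-1/3}$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $|\alpha|<w/\log n$, let $F_\alpha$ have hazard rate
$$\lambda_\alpha(x)=\lambda_0(x)e^{-\alpha g(x)},\qquad g(x)=\frac{\chi((x-q_0)/w)}{\lambda_0(q_0)y_0(x)},$$
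and let $q_\alpha$ be its $p$th quantile. Then $q_\alpha=q_0+O(|\alpha|)$. Uniformly in $\alpha$, $f_\alpha/f_0\to1$, and $f_\alpha\to f_0$ in $C^1$ near $q_0$.

Give $\alpha$ the density $\pi(\alpha)\propto\exp\{-1/[1-(\alpha w^{-1}\log n)^2]\}$. The *gain* of a bandwidth rule $\hat h$ is
$$\mathcal G_n(\hat h)=n\int E_\alpha\big[(x_n(0)-q_\alpha)^2-(x_n(\hat h)-q_\alpha)^2\big]\pi(\alpha)\,d\alpha .$$
The same sample is used to select $\hat h$ and to compute the estimate. A gain $\mathcal G_n$ is worth about $n\mathcal G_n/\sigma^2$ observations. Since (2.1) holds uniformly over the family,
$$\mathcal G_n(h_{\rm opt})\sim\tfrac34\,a\,h_{\rm opt}\asymp n^{-1/3}.\tag{2.2}$$

An event is called *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly in $\alpha$. Write $A\prec r$, or $A=O_\prec(r)$, if $\{|A|>n^\epsilon r\}$ is negligible for every $\epsilon>0$. Bounds involving $h$ are understood to hold simultaneously for all $h$ in the stated range.

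**The selectors.** Let $x_n^*(h)$ be computed from $n$ pairs drawn with replacement from the data. Let $E^*$ and $\mathrm{Var}^*$ denote exact bootstrap moments. Let $H=H_n\le H_0$ be nonrandom, where $H_0$ is a sufficiently small constant depending on $F_0,G,K$ and $p$.

A *bootstrap selector* is a statistic $h^*\in[0,H]$ which minimizes, to within $n^{-1/2}$,
$$\mathcal C(h)=n\,\mathrm{Var}^*x_n^*(h)+B(h),\qquad 0\le h\le H .$$
Here $B(h)$ estimates $n$ times the squared bias. It may depend on the data in any way, provided that
$$B(h)\ge0\ \text{ for all }h,\qquad B(h)\prec n^{-1/3}\ \text{ for }h\le n^{-1/3}.\tag{2.3}$$
The true value is $O(n^{-1/3})$ in that range. By Lemma 2 below, (2.3) holds for each of the following choices:

(a) $B(h)=n[E^*x_n^*(h)-x_n(h)]^2$, which is the choice of Padgett and Thombs;

(b) $B(h)=n[E^*x_n^*(h)-x_n(0)]^2$;

(c) $B(h)=n\hat b^2h^4$ with any $\hat b\prec1$, including $\hat b=b$.

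**The exponent.** Let $W$ be a two-sided standard Brownian motion, and let $\Gamma_0(t)=\int K_t\,dW$. Define $\theta=\theta(K)$ by
$$P\{\Gamma_0(t)\le0\text{ for }1\le t\le T\}=T^{-\theta+o(1)},\qquad T\to\infty .\tag{2.4}$$
Lemma 3 shows that $\theta$ exists, that $0<\theta<\infty$, and that $\theta=1/4$ for the triangular kernel $K(u)=(1-|u|)_+$.

## 3. SOME ASYMPTOTIC RESULTS

The first theorem describes how often a bandwidth of a given order is selected. It holds uniformly over the family $F_\alpha$, and in particular at $F_0$.

**Theorem 1.** *Let $h^*$ be any bootstrap selector.*

*(i) Uniformly in $0<h_1\le h_2$,*
$$P(h_1\le h^*\le h_2)\le n^{o(1)}\Big(\frac1{\sqrt n\,h_1}+\sqrt n\,h_2^2\Big)^{\theta}.$$

*(ii) If $1/3<\gamma<1/2$ and $H\ge n^{-\gamma'}$ for some $\gamma'<\gamma$, then*
$$P(h^*\ge n^{-\gamma})\ge n^{-\theta(1/2-\gamma)+o(1)} .$$

When $H=O(n^{-1/3})$, part (i) shows that equality holds in (ii). The bound in (i) is smallest precisely at the optimal order $n^{-1/3}$, where it equals $n^{-\theta/6+o(1)}$.

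The next theorem is the lower bound for the risk.

**Theorem 2.** *Every bootstrap selector satisfies*
$$\mathcal G_n(h^*)\le n^{-1/3-\min(\theta,1/2)/6+o(1)} .$$

In view of (2.2), the fraction of the optimal gain that can be retained tends to zero polynomially. This is so for every kernel satisfying (C2), every $H\le H_0$ and every bias estimate satisfying (2.3).

The last theorem concerns the original selector.

**Theorem 3.** *Let $h^*$ use the bias estimate (a). In (i) and (ii), let $H=n^{-\gamma}$ and assume $\theta<1/2$.*

*(i) If $0<\gamma-1/3<(1-2\theta)^2/96$, then $\mathcal G_n(h^*)=n^{-\gamma-\theta(1/2-\gamma)+o(1)}$.*

*(ii) If $1/4<\gamma<1/3$, then $\mathcal G_n(h^*)=-\,n^{-(4\gamma-1)(1+\theta/2)+o(1)}$.*

*(iii) If $nH^4\to\infty$, then $\sqrt n\,|x_n(h^*)-q_0|\to\infty$ in probability under $F_0$.*

Letting $\gamma$ decrease to $1/3$ in (i) shows that the exponent in Theorem 2 cannot be improved when $\theta<1/2$. By (ii), the gain changes sign at $\gamma=1/3$, so a longer search interval makes the estimator worse than the PL quantile. Part (iii) reflects the failure to detect bias noted by Hall (1990).

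## 4. AN EXAMPLE

Take the triangular kernel and exponential lifetime and censoring distributions with mean one, as in the bootstrap illustration of Padgett and Thombs. Then $a=7/[30(1-p)^2]$, $b=1/12$ and $\theta=1/4$. The gains are listed in Table 1.

TABLE 1. Gains for the Triangular Kernel

| Bandwidth rule | Order of $\mathcal G_n$ |
|---|---|
| $h_{\rm opt}=[8.4/((1-p)^2n)]^{1/3}$ | $n^{-1/3}$ |
| $h=n^{-1/3}/\log n$ | $n^{-1/3}/\log n$ |
| Any bootstrap selector | at most $n^{-3/8+o(1)}$ |
| Selector (a), $H=n^{-\gamma}$, $\gamma$ just above $1/3$ | $n^{-1/8-3\gamma/4+o(1)}$ |
| Selector (a), $H=n^{-\gamma}$, $1/4<\gamma<1/3$ | $-n^{-9(4\gamma-1)/8+o(1)}$ |

The second rule uses neither the data nor any knowledge of $F_0$, yet it eventually beats every bootstrap selector.

These conclusions are asymptotic, and $n^{1/24}$ grows very slowly. They concern exact bootstrap moments and a search that includes all small bandwidths. A fixed finite grid, such as Padgett and Thombs used in their computations, is not covered, and neither is the smoothed bootstrap.

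## APPENDIX: PROOFS OF THEOREMS

The true lifetime distribution is now any $F_\alpha$. The symbols $F,f,\lambda,y,q,\sigma,a,b$ refer to it, and $S=1-F$. All bounds are uniform in $\alpha$, $n$ is large, and negligible events are discarded. The letters $c,C$ denote positive constants.

Fix a compact neighborhood $I=[\tau',\tau]$ of $q_0$ on which $f_0$ and $G$ are $C^1$ and $f_0,F_0,y_0$ are positive. Take $H_0$ small compared with the distance from $q_0$ to its endpoints. Define
$$V(x)=\int_0^x\lambda/y,\qquad \Sigma(x,x')=S(x)S(x')V(x\wedge x'),\qquad \kappa^2=S(q)^2V'(q)=\frac{f(q)}{1-G(q)} .$$
Let $q(h)$ be the $p$th quantile of $K_h*F$, and put
$$s^2(h)=\iint\Sigma(q(h)-hu,\,q(h)-hv)K(u)K(v)\,du\,dv,\qquad \sigma(h)=\frac{s(h)}{(K_h*f)(q(h))} .$$
Write $s=s(0)$, so that $\sigma=s/f(q)$. Taylor expansion and the symmetry of $K$ give
$$q(h)-q=(b+o(1))h^2,\qquad \sigma^2(h)=\sigma^2-(a+o(1))h\tag{A.1}$$
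as $h\to0$ and $n\to\infty$. The only linear term comes from $V(x\wedge x')$. Choose $H_0$ so that, for $h\le H_0$, the two $o(1)$ terms have absolute value at most $|b|/10$ and $a/10$.

The strong approximation of Major and Rejtő (1988) provides a Brownian motion $W_0$ such that, with $\beta(x)=S(x)W_0(V(x))$,
$$P\Big\{\sup_{x\le\tau}n\big|\hat F(x)-F(x)-n^{-1/2}\beta(x)\big|>C\log n+u\Big\}\le Ce^{-cu},\qquad u>0.\tag{A.2}$$
The constants depend only on a lower bound for $y(\tau)$.

Define a two-sided standard Brownian motion $W$ by $dW_0(V(x))=\sqrt{V'(x)}\,dW(x-q)$ on $I$, and continue it independently outside. Integration by parts gives
$$\beta(x)=\beta(q)+\kappa W(x-q)+O_\prec(|x-q|),\qquad x\in I.\tag{A.3}$$
On bounded sets, the oscillations of $\beta$ and $W$ over intervals of length $d\ge1/n$ are $O_\prec(d^{1/2})$.

Finally, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
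$$\ell=\sigma n^{-1/2},\qquad \zeta=-\beta(q)/s,\qquad W_1(u)=\ell^{-1/2}W(\ell u),$$
$$k_t=K_t*\phi,\qquad \Gamma(z,t)=\int k_t(z-u)\,dW_1(u).$$
The variable $\zeta$ is standard normal. From now on, $\Gamma_0$ is built from $W_1$.

The first lemma is the usual martingale linearization, in a form that also applies to resamples. For any law of $(X,\Delta)$, let $y(u)=P(X\ge u)$, $d\Lambda(u)=P(X\in du,\Delta=1)/y(u)$, and $S=1-F=\prod(1-d\Lambda)$. Put
$$M_i(x)=\Delta_i1\{X_i\le x\}-\Lambda(x\wedge X_i),\qquad A_0(u)=\frac{S(u-)}{S(u)y(u)} .$$

**Lemma 1.** *Let the law be continuous or finitely supported, with $P(X>\tau)\ge\delta>0$. Then for $x\le\tau$ and $k\ge2$,*
$$\hat F(x)-F(x)=\frac1n\sum_i\xi_i(x)+R_n(x),\qquad \xi_i(x)=S(x)\int_0^xA_0\,dM_i,\qquad \|R_n(x)\|_k\le \frac{C(k,\delta)}n.$$
*The $\xi_i$ are centered and bounded by $C(\delta)$. Their covariance function is $S(x)S(x')\int_0^{x\wedge x'}A_0\,d\Lambda$.*

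*Proof.* Let $\hat y$ be the empirical version of $y$, and let
$$A(u)=\frac{1-\hat F(u-)}{S(u)\max(\hat y(u),\delta/2)} .$$
Outside an event of exponentially small probability, Duhamel's identity gives $\hat F(x)-F(x)=S(x)n^{-1}\sum_i\int_0^xA\,dM_i$.

Each $M_i$ has quadratic variation at most $1+\Lambda(\tau)\le1+1/\delta$ on $[0,\tau]$. For bounded predictable $A'$, Burkholder's inequality therefore gives
$$\Big\|\sup_{x\le\tau}\Big|\sum_i\int_0^xA'\,dM_i\Big|\Big\|_k\le C\sqrt n\,\big\|\sup|A'|\big\|_k .$$
At an atom, the individuals are exposed one at a time.

Taking $A'=A$ shows that $\|\sup|\hat F-F|\|_k\le Cn^{-1/2}$. Together with the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, this gives $\|\sup|A-A_0|\|_k\le Cn^{-1/2}$. Taking $A'=A-A_0$ now bounds $R_n$. The covariance follows from the predictable variation of $M_i$. ///

**Lemma 2.** *Put $c_0=2\kappa\sigma^{5/2}/s$. For $0\le h\le H_0$,*
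$$\sqrt n(x_n(h)-q)=\sigma\zeta+\sqrt n(q(h)-q)-\frac{\kappa}{f(q)}\int W(hu)K(u)\,du+O_\prec(h+n^{-1/4}),\tag{A.4}$$
$$n\,\mathrm{Var}^*x_n^*(h)=\sigma^2(h)-c_0n^{-1/4}\Gamma(\zeta,h/\ell)+O_\prec(n^{-1/2}),\tag{A.5}$$
$$n[E^*x_n^*(h)-x_n(h)]^2\prec n^{-1/2}.\tag{A.6}$$
*Also, (2.1) holds uniformly over the family.*

*Proof.* The jumps of $\hat F$ on $I$ are $O_\prec(1/n)$, so $(K_h*\hat F)(x_n(h))=p+O_\prec(1/n)$. By (A.2) and monotonicity, $x_n(h)-q(h)\prec n^{-1/2}$. The oscillation bound then gives
$$\sqrt n(x_n(h)-q(h))=-\frac{(K_h*\beta)(q(h))}{(K_h*f)(q(h))}+O_\prec(n^{-1/4}).$$
Now (A.1) and (A.3) yield (A.4).

Let $Z^*=\sqrt n(x_n^*(h)-x_n(h))$ and $x=x_n(h)+u/\sqrt n$, where $|u|\le n^\epsilon$. Since $\epsilon$ is arbitrary, powers of $n^\epsilon$ will be absorbed into $O_\prec$. Monotonicity gives
$$\{Z^*\le u\}=\{(K_h*\hat F^*)(x)\ge p\}.$$
By (A.2),
$$\sqrt n[(K_h*\hat F)(x)-p]=u\,(K_h*f)(q(h))+e(u)+O_\prec(n^{-1/2}),$$
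where $e(u)=(K_h*\beta)(x)-(K_h*\beta)(x_n(h))\prec n^{-1/4}$.

Apply Lemma 1 to the empirical law. Its covariance function is Greenwood's, which equals $\Sigma+O_\prec(n^{-1/2})$ by the DKW inequality. The function $\Sigma$ is Lipschitz and bounded away from zero on $I^2$. Minkowski's inequality bounds the moments of the smoothed remainder. Hence the Berry–Esseen theorem and a Taylor expansion of $\Phi$ give
$$P^*(Z^*\le u)=\Phi\Big(\frac u{\sigma(h)}\Big)+\phi\Big(\frac u{\sigma(h)}\Big)\frac{e(u)}{s(h)}+O_\prec(n^{-1/2}).\tag{A.7}$$

Lemma 1 and Markov's inequality also give $P^*(|Z^*|>n^\epsilon)=O(n^{-k})$ for every $k$. Moreover, $|Z^*|\le\sqrt n(\max X_i+2H_0)\prec\sqrt n$. So (A.7) may be integrated to obtain moments. This gives $E^*Z^*\prec n^{-1/4}$, which is (A.6), and
$$\mathrm{Var}^*Z^*=\sigma^2(h)-\frac{2\sigma^3(h)}{s(h)\sqrt n}\,J\big(x_n(h),\,\sigma(h)/\sqrt n\big)+O_\prec(n^{-1/2}).$$
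Here $J(x,l)=(\beta*K_h*\phi_l)'(x)$, where $\phi_l$ is the $N(0,l^2)$ density and $\beta$ is extended by constants outside $I$.

Put $r=h+\ell$, and let $l\asymp\ell$. The functions $J$, $\partial_xJ$ and $\partial_lJ$ are integrals of $\beta$ against kernels with integral zero. By (C2), these kernels have $L^1$ norms $O(r^{-1})$, $O(r^{-2})$ and $O(r^{-2})$. Apart from Gaussian tails, they are supported within $O(r)$ of $x$. Consequently
$$J\prec r^{-1/2},\qquad \partial_xJ\prec r^{-3/2},\qquad \partial_lJ\prec r^{-3/2}.$$

Now make four replacements:

- Replace $\sigma^3(h)/s(h)$ by $\sigma^3/s$, a change of $O(h)$.
- Replace $\sigma(h)/\sqrt n$ by $\ell$, a change of $O(h\ell)$.
- Replace $x_n(h)$ by $q+\ell\zeta$, a change of $O_\prec(r^2+\sqrt{r/n})$ by (A.4).
- Replace $\beta$ by $\beta(q)+\kappa W(\cdot-q)$, a change of $O_\prec(r)$ on the relevant range by (A.3).

Since $r\ge cn^{-1/2}$, each replacement alters $\sigma^3(h)J/s(h)$ by $O_\prec(1)$. The resulting value of $J$ is $\kappa\ell^{-1/2}\Gamma(\zeta,h/\ell)$, which proves (A.5).

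The argument for (A.7) also applies under the true law to $\sqrt n(x_n(h)-q(h))$, with $e=0$. That variable therefore has mean $O(n^{-1/2+\epsilon})$ and second moment $\sigma^2(h)+O(n^{-1/2+\epsilon})$. With (A.1), this gives (2.1). ///

Two published facts are needed next. First, if $A(t)$ is integrated Brownian motion, then
$$P\{A(t)\le1\text{ for }0\le t\le T\}\sim cT^{-1/4}\tag{A.8}$$
(Goldman, 1971; Isozaki and Watanabe, 1994; see Aurzada and Simon, 2015, Section 3.2).

Second, suppose that adding $\psi\in L^2$ to the white noise $dW_1$ changes the probability of an event from $P>0$ to $P'$. Then
$$\big|\sqrt{-2\log P'}-\sqrt{-2\log P}\,\big|\le\|\psi\|_2 .\tag{A.9}$$
This is the lower bound in Proposition 3.1 of Aurzada and Dereich (2013, arXiv numbering), applied in both directions. Its use for moving a barrier is also theirs.

**Lemma 3.** *(i) The exponent in (2.4) exists and lies in $(0,\infty)$. It equals $1/4$ for the triangular kernel.*

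*(ii) If $\delta_n\to0$, with either sign, then uniformly in $1\le t_1\le t_2\le n$,*
$$P\{\sqrt t\,\Gamma_0(t)\le\delta_n\text{ for }t_1\le t\le t_2\}=(t_2/t_1)^{-\theta}n^{o(1)} .$$

*(iii) There is a variable $N$ with Gaussian tails such that, for all $z$,*
$$|\Gamma(z,t)|\le N(1+|z|)\frac{\log(e+t)}{\sqrt{1+t}}\quad(t\ge0),\qquad |\Gamma(z,t)-\Gamma_0(t)|\le \frac{N(1+z^2)}t\quad(t\ge1).$$

*(iv) Uniformly in $1\le T\le n$,*
$$P\Big\{\Gamma(\zeta,t)\le-\frac{1}{\sqrt{1+t}\,\log n}\text{ for }0\le t\le T\Big\}\ge T^{-\theta}n^{o(1)} .$$

*Proof.* (i) The process $e^{u/2}\Gamma_0(e^u)$ is continuous, stationary and Gaussian. Its covariance at lag $u$ lies in $[0,Ce^{-|u|/2}]$. By Slepian's inequality, the probability that it stays nonpositive on an interval is supermultiplicative in the length. Hence $\theta$ exists and is finite.

At $k$ points with a sufficiently wide fixed spacing, the correlation matrix has all its eigenvalues in $[1/2,3/2]$. Bounding the joint density shows that the negative orthant has probability at most $(\sqrt3/2)^k$. Hence $\theta>0$.

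For the triangular kernel,
$$t^2\Gamma_0(t)=\int_0^t[W_1(u)-W_1(-u)]\,du,$$
which is a multiple of integrated Brownian motion. By Slepian's inequality, the probability in (2.4) is at most $C\,P\{t^2\Gamma_0(t)\le1\text{ for }0<t\le T\}$. Conversely, the shift $\psi=-1_{[-1,1]}$ lowers $t^2\Gamma_0(t)$ by $2t-1\ge1$ for $t\ge1$. Thus (A.8) and (A.9) give $\theta=1/4$.

(ii) For $\delta_n=0$ this is (2.4) and scaling. The shift $\psi(u)=2|\delta_n|(1+|u|)^{-1/2}1\{|u|\le n\}$ raises $\sqrt t\,\Gamma_0(t)$ by at least $|\delta_n|$ on $[1,n]$, and $\|\psi\|_2^2=o(\log n)$. Apply (A.9) with $\pm\psi$.

(iii) Let $N$ be a large multiple of $\sup_x|W_1(x)|/[(1+|x|)^{1/2}\log(e+|x|)]$. It has Gaussian tails by Fernique's theorem. The first bound follows from $\Gamma(z,t)=\int k_t'(z-u)W_1(u)\,du$.

For the second, let $\Psi(x)=\int K_t(x-u)\,dW_1(u)$. Then $\Psi'(x)=t^{-2}\int W_1(x-tv)\,dK'(v)$, which is bounded by a multiple of $N(1+|x|)/t$. Now use $\Gamma(z,t)=(\Psi*\phi)(z)$ and $\Gamma_0(t)=\Psi(0)$.

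(iv) Put $z_n=(\log n)^{2/3}$ and $t_n=(\log n)^{10}$. Define
$$E_1=\{\sqrt{1+t}\,\Gamma(z,t)\le-1\text{ for }|z|\le z_n,\ 0\le t\le t_n\},$$
$$E_2=\{\sqrt t\,\Gamma_0(t)\le-2/\log n\text{ for }1\le t\le T\}.$$
The field in $E_1$ has bounded variance and is Lipschitz in $L^2$. By Dudley's bound, its supremum is at most $\log\log n$ with probability at least $1/2$. The shift
$$\psi(u)=-3(1+\log\log n)\,[1+(|u|-z_n)_+]^{-1/2}\,1\{|u|\le z_n+t_n+1\}$$
lowers the field by at least $1+\log\log n$, because $k_t$ has mass at least $2/3$ in $[-t-1,t+1]$. Since $\|\psi\|_2^2=o(\log n)$, (A.9) gives $P(E_1)=n^{o(1)}$.

All covariances involved are nonnegative. Slepian's inequality and (ii) therefore give $P(E_1\cap E_2)\ge T^{-\theta}n^{o(1)}$. The events $|\zeta|>z_n$ and $N>\log n$ are negligible. Outside them, $E_1$ gives the required inequality for $t\le t_n$, and $E_2$ with (iii) gives it for $t_n<t\le T$. ///

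**Proof of Theorem 1.** Only the following weak form of (A.5) will be used:
$$\mathcal C(h)=\sigma^2(h)-c_0n^{-1/4}\Gamma(\zeta,h/\ell)+B(h)+O_\prec(n^{-1/3}).\tag{A.10}$$
By Lemma 3(iii), the second term is $O_\prec((nh)^{-1/2})$.

(i) Define $T$ by $1/T=(\sqrt nh_1)^{-1}+\sqrt nh_2^2$. Then $T\le n^{1/6}$ and $T\le\sqrt nh_1$. Fix $\epsilon>0$. It may be assumed that $T\ge n^{3\epsilon}$, since otherwise the bound holds with the factor $n^{3\epsilon\theta}$.

Each of $h_2$, $(nh_1)^{-1/2}$ and $n^{-1/3}$ is at most $n^{-1/4}T^{-1/2}$. Since $B\ge0$, the event $h_1\le h^*\le h_2$ implies
$$\mathcal C(h^*)\ge\sigma^2-O_\prec(n^{-1/4}T^{-1/2}).$$
On this event, let $n^\epsilon\le t\le Tn^{-\epsilon}$. The bandwidth $\ell t$ is smaller than both $h^*$ and $n^{-1/3}$. It therefore belongs to the search interval, and by (2.3),
$$\mathcal C(\ell t)\le\sigma^2-c_0n^{-1/4}\Gamma(\zeta,t)+O_\prec(n^{-1/3}).$$

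Since $h^*$ is a near-minimizer, $\Gamma(\zeta,t)\le O_\prec(T^{-1/2})$ for all these $t$. Lemma 3(iii) then gives $\sqrt t\,\Gamma_0(t)\le n^{-\epsilon/4}$ throughout $[n^\epsilon,Tn^{-\epsilon}]$. By Lemma 3(ii), this has probability $T^{-\theta}n^{2\epsilon\theta+o(1)}$. Let $\epsilon\to0$.

(ii) Choose $\gamma''$ with $\max(\gamma',1/3)<\gamma''<\gamma$. Then $\mathcal C(n^{-\gamma''})-\sigma^2\prec n^{-(1-\gamma'')/2}$. On the event of Lemma 3(iv) with $T=n^{-\gamma}/\ell$,
$$\mathcal C(h)-\sigma^2\ge c\,n^{-(1-\gamma)/2}/\log n\qquad\text{for all }h\le n^{-\gamma}.$$
This exceeds the preceding bound by a power of $n$, so $h^*>n^{-\gamma}$ on that event. ///

**Proof of Theorem 2.** Expectations now include the average over $\alpha$. Put
$$Z=\sqrt n(x_n(0)-q),\qquad D=\sqrt n(x_n(h^*)-x_n(0)).$$
Then $\mathcal G_n(h^*)=E[-2ZD-D^2]$.

The cross term is reduced by the integration by parts that underlies the van Trees inequality (Gill and Levit, 1995). Priors on shrinking families were used for second-order bounds by Golubev and Levit (1996). The score of the sample with respect to $\alpha$ is $\mathcal S=-\sum_i\int g\,dM_i$. Since $D$ is a bounded statistic and $\pi$ vanishes at its endpoints, $E[(\mathcal S+\pi'/\pi)D]=0$. Hence
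$$\mathcal G_n(h^*)=E[-2mD-D^2],\qquad m=Z-n^{-1/2}(\mathcal S+\pi'/\pi).\tag{A.11}$$

Uniformly in $x\le\tau$,
$$g(x)=\int_1^2\frac{1\{x\le q_0+wv\}}{\lambda(q)y(x)}\,|\chi'(v)|\,dv+O(w).$$
Also $S(q_0+wv)=1-p+O(w)$ and $\lambda(q)(1-p)=f(q)$. Lemma 1 and (A.2) therefore give
$$n^{-1/2}\mathcal S=-\frac1{f(q)}\int_1^2\beta(q_0+wv)\,|\chi'(v)|\,dv+O_\prec(w).$$
By (A.3) and (A.4), the terms in $\beta(q)$ cancel, leaving
$$m=\frac\kappa{f(q)}\int_1^2W(q_0-q+wv)\,|\chi'(v)|\,dv-\frac{\pi'(\alpha)}{\sqrt n\,\pi(\alpha)}+O_\prec(n^{-1/4}).\tag{A.12}$$

All moments of $(w/\log n)\pi'/\pi$ are bounded. Thus $m\prec n^{-1/6}$ under the joint law of $\alpha$ and the data. Negligible events do not affect (A.11), since $|D|\le\sqrt nH_0$ and $Em^2$ grows at most polynomially.

By (A.4),
$$D=\sqrt n(q(h^*)-q)+O_\prec(\sqrt{h^*}+n^{-1/4}).$$
Fix a small $\epsilon>0$, and put $\bar h=n^{-1/3+\epsilon}$. If $h^*>\bar h$, then $|D|\asymp\sqrt n\,h^{*2}$ and $m=o(|D|)$. In that case $2mD+D^2\asymp nh^{*4}$. If $h^*\le\bar h$, then
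$$|2mD+D^2|\le n^{-1/6+C\epsilon}(\sqrt{h^*}+n^{-1/4}).$$

Let $\theta'=\min(\theta,1/2)$. For $n^{-1/2}\le h\le\bar h$, Theorem 1(i) gives $P(h\le h^*\le2h)\le n^{C\epsilon}(\sqrt nh)^{-\theta'}$. Summing over dyadic $h$,
$$E[\sqrt{h^*}+n^{-1/4};\,h^*\le\bar h]\le n^{-1/6-\theta'/6+C\epsilon}.$$
Consequently, with $c_n$ bounded between two positive constants,
$$\mathcal G_n(h^*)=-c_nE[nh^{*4};\,h^*>\bar h]+O(n^{-1/3-\theta'/6+C\epsilon}).\tag{A.13}$$
The first term is nonpositive and $\epsilon$ is arbitrary, which proves the theorem. ///

**Proof of Theorem 3(i).** Put $\delta=\gamma-1/3$ and $P_n=(\sqrt nH)^{-\theta}$, so that $P_n\ge n^{-\theta/6}$. It must be shown that $\mathcal G_n(h^*)=HP_nn^{o(1)}$. The selector will be approximated by a function of the odd part of a Brownian motion. The smoothing correction depends on the even part, which is independent of it.

*Step 1: recentering.* Fix $\alpha$, and let $\zeta'=-\beta(q-w)/s$. Then $\zeta-\zeta'\prec n^{-1/6}$. Let $W^\circ$ equal $W$ on $[-w,\infty)$, continued to the left with fresh independent increments. Since $W^\circ$ is independent of $\zeta'$,
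$$\tilde W(x)=W^\circ(\ell\zeta'+x)-W^\circ(\ell\zeta')$$
is a standard two-sided Brownian motion.

Let $\tilde\Gamma(t)=\ell^{-1/2}\int k_t(u)\,d\tilde W(\ell u)$, and let $h^\circ$ be the least minimizer on $[0,H]$ of
$$\mathcal C^\circ(h)=\sigma^2(h)-c_0n^{-1/4}\tilde\Gamma(h/\ell).$$
Because $H/w=n^{-\delta}$, the passage from $W$ to $W^\circ$ affects only a superpolynomially small tail of $k_t$. Also $\partial_z\Gamma\prec1$ for $z\prec1$. Thus $\tilde\Gamma(h/\ell)-\Gamma(\zeta,h/\ell)\prec n^{-1/6}$, and (A.5) and (A.6) give
$$\mathcal C(h)-\mathcal C^\circ(h)\prec n^{-5/12},\qquad 0\le h\le H.\tag{A.14}$$

In particular, $\mathcal C^\circ$ satisfies (A.10) with $B=0$, so Theorem 1 holds for $h^\circ$ as well. Sum part (i) over dyadic intervals, and use part (ii) with exponents decreasing to $\gamma$. This gives
$$E(h^*/H)^\theta+E(h^\circ/H)^\theta\le P_nn^{o(1)},\qquad Eh^\circ=HP_nn^{o(1)}.\tag{A.15}$$

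*Step 2: stability of the minimizer.* Project the rescaled white noise of $\tilde W$ on the function $u^21\{|u|\le2H/\ell\}$. For $t\le H/\ell$, the integral of this function against $k_t$ is $1+t^2\int u^2K$, up to a superpolynomially small error. Hence, apart from a term free of $h$ and an error $O_\prec(1/n)$,
$$\mathcal C^\circ(h)=U(h)+A\xi\,(h/H)^2 .$$
Here $\xi$ is standard normal and independent of the process $U$, and $A\asymp(nH)^{-1/2}\ge n^{-1/3}$ is nonrandom.

Let $\varphi(x)=\min_{h\le H}\{U(h)/A+x(h/H)^2\}$. This function is concave and 1-Lipschitz. By (A.14), both $h^*$ and $h^\circ$ attain $\varphi(\xi)$ to within $O_\prec(n^{-1/12})$. Substitute the smaller of them into $\varphi(\xi+d)$ and the larger into $\varphi(\xi-d)$, where $d>0$. The result is
$$\frac{|h^{*2}-h^{\circ2}|}{H^2}\le\frac{2\varphi(\xi)-\varphi(\xi+d)-\varphi(\xi-d)}d+O_\prec\Big(\frac{n^{-1/12}}d\Big).$$

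The first term on the right is nonnegative. Its mean given $U$ is at most $Cd$, because $\varphi*\phi$ has a bounded second derivative. Take $\eta=(1-2\theta)/48$ and $d=n^{-1/12+2\eta}$. Markov's inequality gives
$$P(|h^*-h^\circ|>Hn^{-\eta/2})\le Cn^{-1/12+3\eta}\le CP_nn^{-\eta}.$$
On the complementary event, apply $x^{1/2}=x^{1/2-\theta}x^\theta$ to $x=|h^*-h^\circ|/H$ and use (A.15). Altogether,
$$E|h^*-h^\circ|^{1/2}\le H^{1/2}P_n\,n^{-(1-2\theta)^2/192+o(1)}.\tag{A.16}$$

*Step 3: replacement in the gain.* Let $m^\circ$ be the main part of (A.12) with $\tilde W$ in place of $W$. Put
$$D^\circ(h)=-\frac\kappa{f(q)}\int\tilde W(hu)K(u)\,du .$$
By (A.4) and the oscillation bound,
$$m-m^\circ\prec n^{-1/4},\qquad D-D^\circ(h^\circ)\prec n^{-1/4}+\sqrt n\,h^{*2}+|h^*-h^\circ|^{1/2}.$$
All four variables $m,m^\circ,D,D^\circ(h^\circ)$ are $O_\prec(n^{-1/6})$. So (A.11) differs from $E[-2m^\circ D^\circ(h^\circ)-D^\circ(h^\circ)^2]$ by at most
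$$n^{-1/6+o(1)}\big(n^{-1/4}+\sqrt n\,Eh^{*2}+E|h^*-h^\circ|^{1/2}\big).$$
By (A.15) and (A.16), this is at most
$$HP_nn^{o(1)}\big(n^{\delta-(1-2\theta)/12}+n^{-\delta}+n^{\delta/2-(1-2\theta)^2/192}\big).$$
All three exponents are negative under the assumption on $\gamma$.

*Step 4: the main term.* Since $k_t$ and $K$ are symmetric, $h^\circ$ depends only on the odd part of $\tilde W$, while $D^\circ(\cdot)$ depends only on the even part. Given $\alpha$ and the odd part, the conditional mean of $-2m^\circ D^\circ(h^\circ)-D^\circ(h^\circ)^2$ is therefore the value at $h=h^\circ$ of
$$-2\,\mathrm{Cov}(m^\circ,D^\circ(h))-\mathrm{Var}\,D^\circ(h),$$
where the moments are computed for fixed $\alpha$ and $h$.

All arguments $q_0-q+wv$ in $m^\circ$ exceed $H$. Hence this expression equals
$$\frac{\kappa^2h}{f(q)^2}\Big[\int|u|K(u)\,du-\frac12\iint(|u|+|v|-|u-v|)K(u)K(v)\,du\,dv\Big]=ah .$$
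The main term is thus $E[ah^\circ]$, which is $HP_nn^{o(1)}$ by (A.15). ///

**Proof of Theorem 3(ii).** For $h\ge n^{-1/3}$, Theorem 1(i) gives $P(h\le h^*\le2h)\le n^{o(1)}(\sqrt nh^2)^\theta$. So the expectation in (A.13) is at most $(nH^4)^{1+\theta/2}n^{o(1)}$.

For the reverse bound, fix a small $\epsilon'>0$ and use Lemma 3(iv) with $T=n^{\epsilon'}/(\sqrt nH^2)$. On that event, the term $-c_0n^{-1/4}\Gamma(\zeta,t)$ is nonnegative for $t\le T$. For $t\ge T$ it is $O_\prec(Hn^{-\epsilon'/2})$. Since $\gamma<1/3$, the latter range includes $t=H/\ell$. Hence
$$\mathcal C(h)\ge\sigma^2(h)-o(H)\ \text{ for all }h\le H,\qquad \mathcal C(H)\le\sigma^2(H)+o(H).$$
By (A.1), this forces $h^*\ge H/2$.

Letting $\epsilon'\to0$ gives $P(h^*\ge H/2)\ge(\sqrt nH^2)^\theta n^{o(1)}$. For small $\epsilon$, the expectation in (A.13) therefore equals $(nH^4)^{1+\theta/2}n^{o(1)}$. It dominates the remainder, because $(4\gamma-1)(1+\theta/2)<1/3+\theta/6$. ///

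**Proof of Theorem 3(iii).** By Lemma 3(iii), $\sup_t|\Gamma(\zeta,t)|=O_P(1)$. Thus $\mathcal C(h)=\sigma^2(h)+O_P(n^{-1/4})$ uniformly in $h$, and $n^{-1/4}=o(H)$. By (A.1), $P(h^*\ge H/2)\to1$. On that event the term $\sqrt n(q(h^*)-q)$ dominates (A.4), and its absolute value is at least $c\sqrt nH^2\to\infty$. ///

## REFERENCES

Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 236–251. arXiv:1008.0485.

Aurzada, F. and Simon, T. (2015). Persistence probabilities and exponents. In *Lévy Matters V*, Springer. arXiv:1203.6554.

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika* 68, 326–328.

Cheung, K. Y. and Lee, S. M. S. (2010). Bootstrap variance estimation for Nadaraya quantile estimator. *Test* 19, 131–145.

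Efron, B. (1981). Censored data and the bootstrap. *J. Amer. Statist. Assoc.* 76, 312–319.

Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. *Ann. Statist.* 12, 261–268.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goldman, M. (1971). On the first passage of the integrated Wiener process. *Ann. Math. Statist.* 42, 2150–2155.

Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* 5, 1–31.

Hall, P. (1990). Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. *J. Multivariate Anal.* 32, 177–203.

Hall, P. and Martin, M. A. (1988). Exact convergence rate of bootstrap quantile variance estimator. *Probab. Theory Related Fields* 80, 261–268.

Isozaki, Y. and Watanabe, S. (1994). An asymptotic formula for the Kolmogorov diffusion and a refinement of Sinai's estimates for the integral of Brownian motion. *Proc. Japan Acad. Ser. A* 70, 271–276.

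Major, P. and Rejtő, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. *Ann. Statist.* 16, 1113–1132.

Nadaraya, E. A. (1964). Some new estimates for distribution functions. *Theory Probab. Appl.* 9, 497–500.

Padgett, W. J. and Thombs, L. A. (1986). Smooth nonparametric quantile estimation under censoring: simulations and bootstrap methods. *Comm. Statist. Simulation Comput.* 15, 1003–1025.

Padgett, W. J. and Thombs, L. A. (1988). A smooth nonparametric quantile estimator from right-censored data. *Statist. Probab. Lett.* 7, 113–121.

Reiss, R.-D. (1980). Estimation of quantiles in certain nonparametric models. *Ann. Statist.* 8, 87–105.

Wang, D., Hutson, A. D. and Gaile, D. P. (2010). An exact bootstrap approach towards modification of the Harrell–Davis quantile function estimator for censored data. *J. Nonparametr. Stat.* 22, 1039–1051.

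Xiang, X. (1995). Deficiency of the sample quantile estimator with respect to kernel quantile estimators for censored data. *Ann. Statist.* 23, 836–854.
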